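# What Concatenation Hides: Dimension-free Stability of Sliced Wasserstein Scores under a Change of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The APEX-DINO metric compares image distributions by normalising three feature layers, concatenating them, and computing the Sliced Wasserstein Distance (SWD). We ask what a small value of such a score guarantees about a single layer, or about the same layers with other weights. If the concatenated score is $\varepsilon$, the score of one layer can be of order $1/\log(1/\varepsilon)$, and no larger. Any fixed change of positive weights can raise the score to $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$, and no further. When the re-weighted score is measured with the SWD of order one, we also find the exact constant in the exponent. The upper bounds are independent of the dimension and require no distributional assumption. Both fail if only the concatenated vector is normalised.

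## 1 Introduction

Feature-distribution metrics evaluate a generative model by embedding real and synthetic images and comparing the resulting distributions. Gallegati et al. (2026) proposed APEX, which makes this comparison with the SWD. Their APEX-DINO variant normalises three DINOv2 layers separately and concatenates them with equal weights. They also report the score of each layer, and observe that different layers respond to different degradations.

This raises a question: *does a small concatenated score certify that each layer, and every other weighting of the layers, also has a small score?*

For the Wasserstein and Fréchet distances the answer is yes. Selecting or re-weighting layers is a linear map $A$, and it increases either distance by at most a factor $\|A\|$. For the SWD, however, $A$ also changes the law of the projection directions. In high dimension the old and new laws are almost mutually singular, so the two scores examine essentially disjoint sets of directions.

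Our contributions are the following:

- We determine, up to constant factors, how large a single-layer score can be for a given concatenated score.
- We show that re-weighting has a dimension-free modulus of continuity, of order $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. It can therefore reverse the ranking of two generators by a superpolynomial margin.
- We show that these guarantees come from per-layer normalisation. Without it there is no dimension-free modulus, and the optimal Hölder exponent for re-weighting is of order $1/\log d$.

Section 2 reviews earlier comparisons. Section 3 states the theorems, Section 4 describes the extremal distributions, and Section 5 discusses the consequences. The proofs are in the appendices.

## 2 Related Work

The SWD was introduced by Rabin et al. (2011). Its comparison theory has mostly been developed in fixed dimension. Bonnotte (2013) proved a Hölder comparison with the Wasserstein distance, and sharp exponents for sliced and max-sliced distances were established by Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026). Proposition 3.7 of Zighem (2026) bounds every projection, and hence every layer, by $C_d\,\varepsilon^{2/(d+1)}$. For a re-weighting with condition number $K$, a change of variables gives $K^{d/2+1}\varepsilon$. Both bounds degenerate as $d$ grows.

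A logarithmic modulus also arises in fixed dimension when a cap of directions is unobserved (arXiv:2612.32456). In our setting all directions are observed. Tran et al. (2024) relate the SWD in a subspace to the ambient one for distributions supported in that subspace, which excludes the presence of other varying layers.

A second line of work studies typical projections of high-dimensional data. These are close to Gaussian scale mixtures (Diaconis and Freedman, 1984; Dasgupta et al., 2006), a fact that Nadjahi et al. (2021) use to approximate the SWD. The elementary example in Theorem 3(a) is an instance of this phenomenon. To our knowledge, the dimension-free comparisons that survive it have not been studied.

Several of our tools are borrowed. Lemma 1 is a form of the comparison between Wasserstein and Zolotarev distances (Rio, 2009), and Lemma 2 is a one-dimensional variant of Theorem 1.3 of Zighem (2026). Our examples use moment matching, as in Wu and Yang (2020), and a common background measure, as in Zighem (2026). The partition in Lemma 3 is a smoothed relative of the hashing scheme of Andoni and Indyk (2006). The Chebyshev expansion in Appendix B goes back to Carne (1985).

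## 3 The layer-weighted scores

The **Sliced Wasserstein score** of order $p\in\{1,2\}$ between distributions on $\mathbb R^d$ is
$$S_p(\mu,\nu)=\big(\mathbb E\,W_p(\pi_{g\sharp}\mu,\pi_{g\sharp}\nu)^p\big)^{1/p},\qquad g\sim\mathcal N(0,I_d),\quad \pi_g(x)=\langle g,x\rangle .$$
Thus $S_1\le S_2=\sqrt d\,SW_2$, where $SW_2$ is the distance estimated by APEX. With this scaling, $S_2$ between two point masses is their Euclidean distance in every dimension. For a matrix $A$, put $S_p^A(\mu,\nu)=S_p(A_\sharp\mu,A_\sharp\nu)$.

The **concatenated embedding** of $J\ge2$ normalised layers of width $n$, with positive weights $w_j$ summing to one, takes values in
$$\mathcal M_n=\{(\sqrt{w_1}x_1,\dots,\sqrt{w_J}x_J):x_j\in\mathbb S^{n-1}\}\subset\mathbb R^d,\qquad d=Jn .$$
Up to a global scale, APEX-DINO has $J=3$, $n=1024$ and uniform $w$.

A **change of layers** to another probability vector $v\ne w$ is the map $A$ that multiplies block $j$ by $\sqrt{v_j/w_j}$. If $v_j=1$, then $S_p^A$ is the score of layer $j$ alone.

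**Definition 1 (Stability modulus).**
$$\Omega_p(\varepsilon)=\sup\{S_p^A(\mu,\nu):\ n\ge1,\ \mu,\nu\in\mathcal P(\mathcal M_n),\ S_2(\mu,\nu)\le\varepsilon\}.$$

Throughout, $\Lambda=\log(1/\varepsilon)$. Positive constants $c,C$ may change from line to line. They may depend on $w$ and $v$, but never on $n$, $\varepsilon$ or the distributions.

### 3.1 Analysis on the selection of layers

**Theorem 1.** *Suppose that $v$ has a zero entry. For all sufficiently small $\varepsilon$,*
$$\frac c\Lambda\le\Omega_1(\varepsilon)\le\Omega_2(\varepsilon)\le\frac C\Lambda .$$
*The lower bound is attained with width $n=O(\Lambda)$.*

The proof is in Appendix B. The upper bound holds for any matrix $A$ and distributions supported on $\{|x|=|Ax|=1\}$, with constants depending only on $\|A\|$.

### 3.2 Analysis on the weights

When $v$ is positive, let
$$K=\Big(\frac{\max_j v_j/w_j}{\min_j v_j/w_j}\Big)^{1/2},\qquad r=\frac{K-1}{K+1},\qquad \ell=\log\frac1r .$$
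Here $K>1$ is the condition number of $A$.

**Theorem 2.** *Suppose that $v$ is positive. For all sufficiently small $\varepsilon$,*
$$\Lambda^{-C}e^{-2\sqrt{\ell\Lambda}}\le\Omega_1(\varepsilon)\le\Lambda^{C}e^{-2\sqrt{\ell\Lambda}},\qquad \Omega_1(\varepsilon)\le\Omega_2(\varepsilon)\le\Lambda^Ce^{-\sqrt{2\ell\Lambda}} .$$
*The lower bound is attained with width $n=\exp(O(\sqrt\Lambda))=\varepsilon^{-o(1)}$.*

The proof is in Appendix C. The upper bounds hold for any matrix of condition number at most $K$ and distributions supported on $\{|x|=|Ax|=1\}$, with constants depending only on $K$. They therefore compare any two unit-norm embeddings related by a well-conditioned linear map.

### 3.3 Analysis on the normalisation

**Theorem 3.**

*(a) For every $v\neq w$ and every $n$, there are distributions on $\mathbb S^{d-1}$ with $S_2\le\sqrt{2/n}$ and $S_1^A\ge c$.*

*(b) Let $v$ be positive and $0<\gamma<2$. For all large $d$, all distributions on the unit ball, and $p\in\{1,2\}$,*
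$$(S_p^A)^p\le C_\gamma\,S_2^{\,\gamma\ell/\log d}.$$

*(c) Let $v$ be positive, $\gamma>2$ and $C>0$. For all large $n$, the inequality $S_1^A\le d^C S_2^{\,\gamma\ell/\log d}$ fails for some pair on $\mathcal M_n$.*

The proof is in Appendix D.

## 4 Extremal distributions

Number the layers so that $\lambda_1=v_1/w_1$ is the largest ratio and $\lambda_2=v_2/w_2$ is the smallest. Fix $e\in\mathbb S^{n-1}$. In the first two pairs, layers that are not mentioned are constantly equal to $e$.

**The polygon pair** (Theorem 1) has $n=m$. Under $\nu$, layer 1 is uniform on a great circle. Under $\mu$, it is uniform on the vertices of a regular $m$-gon in that circle. Under both, layer 2 is independent and uniform on $\mathbb S^{n-1}$. In a typical projection, layer 2 acts as noise that blurs the polygon.

**The cap pair** (Theorems 2 and 3(c)) has parameters $n$ and $m$. Put $\delta=n^{-1/2}$. Let $P_\tau$ be uniform on $\{x\in\mathbb S^{n-1}:|x-e|^2=\tau\}$. For $t\in[0,1]$, let $\Pi_t$ be the law on $\mathcal M_n$ whose first two layers are independent, with laws $P_{\delta^2t/w_1}$ and $P_{\delta^2(1-t)/w_2}$. Let $\Pi_*$ have first layer $P_\delta$. Writing $o=(\sqrt{w_j}\,e)_j$, under $\Pi_t$ we have
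$$|x-o|^2=\delta^2,\qquad |A(x-o)|^2=\delta^2\big(\lambda_1t+\lambda_2(1-t)\big).\tag{1}$$
So $t$ trades spread between two layers without changing its total. With $t^{(i)}=\cos^2\frac{\pi i}{2m}$ for $0\le i<2m$, set
$$\mu=\tfrac12\Pi_*+\tfrac1{2m}\sum_{i\text{ even}}\Pi_{t^{(i)}},\qquad \nu=\tfrac12\Pi_*+\tfrac1{2m}\sum_{i\text{ odd}}\Pi_{t^{(i)}} .$$

**The split pair** (Theorem 3(a)) consists of the uniform distributions on the unit spheres of blocks 1 and 2, with all other blocks equal to zero.

## 5 Results and Discussion

**Per-layer scores carry additional information.** By Theorem 1, certifying a single-layer score of $\eta$ in all dimensions requires a concatenated score of $e^{-\Theta(1/\eta)}$. The loss already occurs when the other layers are independent of that layer and have the same law under both distributions.

**Rankings depend on the weights.** Let $v$ be positive. Take the pair $(\mu_1,\nu_1)$ from Theorem 2, and the pair $(\mu_2,\nu_2)$ obtained by exchanging $v$ and $w$. They have the same width, and we regard all four as laws of the layers. Consider the reference $\mu=(\mu_1+\mu_2)/2$ and the generators $\nu=(\nu_1+\mu_2)/2$ and $\nu'=(\mu_1+\nu_2)/2$. The cost $W_2^2$ is jointly convex, and $W_1$ is a norm of the difference of its arguments. Hence, under $w$, the generator $\nu$ scores at most $\varepsilon$ and $\nu'$ scores at least $\varepsilon^{o(1)}$. Under $v$ their roles are reversed.

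**Normalising each layer has a provable benefit.** APEX-DINO does so to balance activation magnitudes. Theorems 1–3 show that it also makes "the score tends to zero" independent of the positive weights, uniformly in the dimension. Normalising only the concatenation does not.

**Limitations.** For $\Omega_2$ in Theorem 2 we determine the order of the exponent, but we only locate its numerical constant between $\sqrt2$ and $2$. The results concern the worst case and the exact SWD. We do not quantify sampling errors or claim that DINOv2 features resemble the extremal pairs.

## 6 Conclusions

A small sliced score on normalised, concatenated layers controls every selection and every re-weighting of those layers, independently of the dimension. The control is logarithmic for a selection, and of order $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$ for a re-weighting. Neither order can be improved.

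## Appendix A: Common tools

In this appendix $K>1$, and $A$ has singular values in $[a,Ka]$ for some $a\in[1/K,1]$. This covers the identity, and every matrix of condition number at most $K$ that preserves the norm of some nonzero vector. Constants depend only on $K$. Measures $\sigma$ are real and signed, with total variation norm $\|\sigma\|$ and Fourier transform $\hat\sigma(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\sigma(x)$.

### A.1 Energies and moments

For a complex symmetric matrix $B$, define
$$\mathcal E_\sigma(B)=\iint e^{-(x-y)^\top B(x-y)/2}\,d\sigma(x)\,d\sigma(y).$$
Then $\mathcal E_\sigma(\omega^2A^\top A)=\mathbb E|\hat\sigma(\omega A^\top g)|^2$ for real $\omega$. Since $t\mapsto e^{\mathrm i\sqrt s\,t}$ is $\sqrt s$-Lipschitz,
$$\mathcal E_{\mu-\nu}(sI)\le s\,S_2(\mu,\nu)^2\qquad(s\ge0).\tag{2}$$

Suppose that $\sigma$ is supported on a sphere with centre $o$ and radius $\rho\le1$. Put $Z=\langle x-o,y-o\rangle/\rho^2$ and
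$$M_k(\sigma)=\iint Z^k\,d\sigma\,d\sigma=\Big|\int\big((x-o)/\rho\big)^{\otimes k}d\sigma\Big|^2 .$$
If $\sigma=\mu-\nu$, and $H_g$ is the difference of the distribution functions of $\pi_{g\sharp}\mu$ and $\pi_{g\sharp}\nu$, then
$$\mathbb E\|H_g\|_2^2=-\frac1{\sqrt{2\pi}}\iint|x-y|\,d\sigma\,d\sigma\le\sup_kM_k(\sigma).\tag{3}$$
The equality is the one-dimensional energy identity, averaged over $g$. The inequality follows from $|x-y|=\rho\sqrt2\,(1-\sum_{k\ge1}c_kZ^k)$, where $c_k\ge0$ and $\sum c_k=1$.

### A.2 Reduction to single scales

**Lemma 1.** *Let $\alpha,\beta$ be distributions on $[-D,D]$, let $H=F_\alpha-F_\beta$, and let $W=W_2(\alpha,\beta)$. There is a 1-Lipschitz function $u$ with*
$$|u|\le D,\qquad\int u^2d\alpha\le W^2,\qquad W^2\le4\int uH\,dt .$$

*Proof.* On the support of the monotone coupling, set $u(\frac{x+y}2)=\frac{y-x}2$. Monotonicity makes $u$ well defined and 1-Lipschitz. Extend it to $\mathbb R$ with the same bounds. For such $(x,y)$, the Lipschitz property gives $|u(x)|\le|y-x|$ and $\int_x^yu\ge(y-x)^2/4$. Integrate against the coupling. ∎

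Fix a real even kernel $\kappa$ with $0\le\hat\kappa\le1$, $\hat\kappa=1$ on $[-\frac12,\frac12]$, $\hat\kappa=0$ outside $[-1,1]$, and $|\kappa(t)|\le Ce^{-|t|^{2/3}}$. A Gevrey bump function provides such a $\hat\kappa$. Write $\kappa^h(t)=\kappa(t/h)/h$.

In all upper-bound arguments, $\delta$ denotes $2^{-j}$. Let $\psi_0=\kappa$, and let $\psi_j=\kappa^\delta-\kappa^{8\delta}$ for $j\ge1$. Then $|\hat\psi_j|\le1$, and $\hat\psi_j(\omega)$ vanishes unless $|\omega|\in I_j$, where $I_0=[0,1]$ and $I_j=[\frac1{16\delta},\frac1\delta]$. With $\sigma_g=(\pi_g\circ A)_\sharp\sigma$, define
$$N_j(\sigma)=\mathbb E\|\sigma_g*\psi_j\|_1,\qquad \Phi_j(\sigma)=\sup_{\omega\in I_j}\mathcal E_\sigma(\omega^2A^\top A)^{1/2},$$
$$N_j(\sigma,L)=\sup_{z\in\mathbb R^d}\mathbb E\int_{|t-\langle g,Az\rangle|\le\delta e^L}|\sigma_g*\psi_j(t)|\,dt .$$
Both versions of $N_j$ are seminorms, and $N_j(\sigma,L)\le N_j(\sigma)\le C\|\sigma\|$. Cauchy–Schwarz and Plancherel give
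$$N_j(\sigma,L)\le e^{L/2}\Phi_j(\sigma).\tag{4}$$
For $\|\sigma\|\le1$ and any $z$, the decay of $\kappa$ gives
$$N_j(\sigma)\le N_j(\sigma,L)+C\int\mathbb P\big(|\langle g,A(x-z)\rangle|>\tfrac12\delta e^L\big)\,d|\sigma|(x)+C\exp(-e^{L/2}).\tag{5}$$
If $\sigma$ is also supported in the unit ball, the choice $z=0$, $\delta e^L=T^2$ yields
$$N_j(\sigma)\le2^{j/2}\,T\,\Phi_j(\sigma)+Ce^{-T}\qquad(T\ge1).\tag{6}$$

**Lemma 2.** *Let $\mu,\nu$ be supported in the unit ball, and let $\sigma=(\mu-\nu)/2$. For $p\in\{1,2\}$ and $q\ge2$,*
$$S_p^A(\mu,\nu)^p\le C_qN_0(\sigma)^{1-1/q}+C\sum_{j\ge2}2^{-jp}N_j(\sigma).$$

*Proof.* Fix $g$, and let $\alpha,\beta$ be the projections of $A_\sharp\mu,A_\sharp\nu$. There is a function $\varphi$ with $\varphi(0)=0$, with $\varphi^{(p-1)}$ 1-Lipschitz, and with $W_p^p\le4\int\varphi\,d(\beta-\alpha)$. For $p=1$ this is Kantorovich duality. For $p=2$, take the primitive of $u$ in Lemma 1. Since $|u(0)|\le W+(\int t^2d\alpha)^{1/2}$, in both cases
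$$|\varphi(t)|\le b_g|t|+t^2,\qquad b_g=1+3\Big(\int t^2\,d(\alpha+\beta)\Big)^{1/2}.$$

Decompose $\varphi=\varphi*\kappa+\sum_{j\ge2}\varphi_j$, where $\varphi_j=\varphi*(\kappa^{2\delta}-\kappa^{4\delta})$. Because $\kappa$ is even and has integral one, $\|\varphi*\kappa^h-\varphi\|_\infty\le Ch^p$. Hence the series converges uniformly and $\|\varphi_j\|_\infty\le C\delta^p$.

The Fourier transform of $\kappa^{2\delta}-\kappa^{4\delta}$ is supported in $\frac18\le|\delta\omega|\le\frac12$, where $\hat\psi_j=1$. So $\varphi_j=\varphi_j*\psi_j$, and this term contributes at most $C\delta^pN_j(\sigma)$ in expectation.

The remaining term contributes at most $C\,\mathbb E\int(b_g|t|+t^2)|\sigma_g*\kappa|\,dt$. By Hölder's inequality this is at most $C_qN_0(\sigma)^{1-1/q}$, because $\kappa$, $b_g$ and $\langle g,Ax\rangle$ have moments of each order bounded independently of $d$. ∎

### A.3 Localisation

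The factor $e^{L/2}$ in (4) is too large for sharp bounds. The next lemma replaces $L$ by $9\log L$ at a small cost in energy.

**Lemma 3.** *Let $j\ge1$, let $L$ be sufficiently large, and let $\|\sigma\|\le1$. Put $R=L^6\delta$, $k=\lceil6L\rceil$ and $Y\sim\mathcal N(0,I_k)$. There is $\sigma'\ll|\sigma|$ with $\|\sigma'\|\le1$ such that*
$$N_j(\sigma,L)\le N_j(\sigma',9\log L)+e^{-L},\tag{7}$$
$$\mathcal E_{\sigma'}(sI)\le L^{15L}\,\mathbb E\,\mathcal E_\sigma\big((s+|Y|^2/R^2)I\big)\qquad\text{for all }s\ge0.\tag{8}$$

*Proof.* We (i) build a partition of unity around the heavy points, (ii) discard the remainder, and (iii) select one piece.

**Step (i).** Call $x$ *heavy* if the closed ball of radius $R/2$ around it has $|\sigma|$-mass at least $e^{-4L}$. Choose a maximal family $z_1,z_2,\dots$ of heavy points at mutual distances greater than $R$. It has at most $e^{4L}$ members, and each heavy point lies within distance $R$ of one of them.

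Let $G$ be a $k\times d$ standard Gaussian matrix, independent of $Y$. Let $E_l(G)$ be the set of $y\in\mathbb R^k$ for which $l$ is the first index with $|y-Gz_l|\le LR$. Define
$$\chi_l(x)=\mathbb P\big(Gx+RY\in E_l(G)\big),\qquad\chi_0=1-\sum_{l\ge1}\chi_l\ge0 .$$
The vector $G(x-z_l)+RY$ has law $\mathcal N(0,(|x-z_l|^2+R^2)I_k)$. Therefore
$$\chi_0(x)\le\mathbb P(2|Y|^2>L^2)\le e^{-4L}\quad\text{if $x$ is heavy},\tag{9}$$
$$\chi_l(x)\le(LR/|x-z_l|)^k\le e^{-6L}\quad\text{if }|x-z_l|\ge3LR .\tag{10}$$

The density of $Gx+RY$ at $y$, given $G$, equals $(2\pi R^2)^{-k/2}\,\mathbb E_Ye^{\mathrm i\langle Y,Gx-y\rangle/R}$. Integrating over $E_l(G)$, whose volume is at most $(2LR)^k$, gives
$$\chi_l(x)=\mathbb E\big[c_l(G,Y)\,e^{\mathrm i\langle G^\top Y,x\rangle/R}\big],\qquad|c_l|\le L^k\qquad(l\ge1).\tag{11}$$

**Step (ii).** Let $\omega\in I_j$. Split the integral defining $\mathcal E_{\chi_0\sigma}(\omega^2A^\top A)$ into three regions:

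- If $x$ is heavy, (9) bounds the contribution by $e^{-4L}$.
- If $x$ is not heavy and $|x-y|\le R/2$, the contribution is at most $e^{-4L}$ by definition.
- Elsewhere, the kernel is at most $\exp(-cL^{12})\le e^{-4L}$.

By (4), $N_j(\chi_0\sigma,L)\le2e^{-3L/2}$. If there are no heavy points, take $\sigma'=0$.

**Step (iii).** Apply (5) to $\chi_l\sigma$, with centre $z_l$ and parameter $9\log L$. The window has radius $L^9\delta$. By (10), all but $e^{-6L}$ of the mass lies within $3L^7\delta$ of $z_l$. Thus
$$N_j(\chi_l\sigma)\le N_j(\chi_l\sigma,9\log L)+Ce^{-6L}.$$
Put $m_l=\|\chi_l\sigma\|+e^{-6L}$, so that $\sum_{l\ge1}m_l\le1+e^{-2L}$. Among the measures $\chi_l\sigma/m_l$, let $\sigma'$ maximise $N_j(\cdot,9\log L)$. Summing over the partition gives
$$N_j(\sigma,L)\le(1+e^{-2L})N_j(\sigma',9\log L)+2e^{-3L/2}+Ce^{-2L},$$
which implies (7).

Finally, (11) and Jensen's inequality give
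$$\mathcal E_{\sigma'}(sI)\le e^{12L}L^{2k}\,\mathbb E\big|\hat\sigma(\sqrt s\,g+G^\top Y/R)\big|^2 .$$
Given $Y$, the argument of $\hat\sigma$ has law $\mathcal N(0,(s+|Y|^2/R^2)I)$. This proves (8). ∎

### A.4 Propagation of smallness

**Lemma 4.** *Let $\|\sigma\|\le1$, $\omega\ge0$, $s=Ka^2\omega^2$, $q\ge2$ and $N\ge1$. Assume either that $\sigma$ is supported on $\{|x|=|Ax|=1\}$ and $N\ge s$, or that $N\ge d$. Then, with $C_0=C_0(K)$,*
$$\mathcal E_\sigma(\omega^2A^\top A)\le3\,\mathcal E_\sigma(sI)^\theta,\qquad\theta=\frac{(1-1/q)\,\ell}{\log(C_0q\sqrt N)} .$$

*Proof.* Write $A^\top A=a^2(K^2Q_1+Q_2)$, with $Q_1,Q_2\succeq0$ and $Q_1+Q_2=I$. For $|z|<1$, put $\zeta_1=\frac{1+z}{1-z}$, $\zeta_2=1/\zeta_1$, and
$$h(z)=\mathcal E_\sigma\big(s(\zeta_1Q_1+\zeta_2Q_2)\big).$$
Both $\zeta_i$ have positive real part, so $h$ is holomorphic and $|h|\le1$. Moreover $h(0)=\mathcal E_\sigma(sI)$ and $h(r)=\mathcal E_\sigma(\omega^2A^\top A)$.

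We claim that $h(z)=\mathbb E[X\Gamma_z]$, where $X\in[0,1]$ is a random variable not depending on $z$, $\Gamma_0=1$, and
$$\log\mathbb E|\Gamma_z|^q\le CNq^2|z|^2\qquad(|z|\le c/q).\tag{12}$$

**Normalised case.** Each $c_i=\langle Q_ix,x\rangle$ is constant on the support, and $c_1+c_2=1$. Omit any index with $c_i=0$. The kernels $t_i=\langle Q_ix,y\rangle/c_i$ are positive semidefinite and bounded by one in absolute value. The integrand of $h$ is $\prod_ie^{-s\zeta_ic_i(1-t_i)}$.

Let $k_i$ be independent Poisson variables with means $sc_i$. Expanding the exponentials gives the representation, with
$$X=\iint\prod_it_i^{k_i}\,d\sigma\,d\sigma,\qquad\Gamma_z=\prod_i\zeta_i^{k_i}e^{-sc_i(\zeta_i-1)} .$$
Here $X\ge0$ by the Schur product theorem. Also
$$\log\mathbb E|\Gamma_z|^q=\sum_isc_i\big(|\zeta_i|^q-1-q\operatorname{Re}(\zeta_i-1)\big).$$
The first-order terms cancel, and Taylor's formula gives (12).

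**Case $N\ge d$.** In an eigenbasis of $Q_1$, the matrix $\zeta_1Q_1+\zeta_2Q_2$ is diagonal. Its entries $\beta_i$ have positive real part and satisfy $|\beta_i-1|\le3|z|$ for $|z|\le1/3$. The Gaussian Fourier integral gives the representation, with
$$X=|\hat\sigma(\sqrt s\,g)|^2,\qquad\Gamma_z=\prod_{i=1}^d\beta_i^{-1/2}e^{(1-1/\beta_i)g_i^2/2}.$$
For $|z|\le c/q$,
$$\log\mathbb E|\Gamma_z|^q=-\tfrac12\sum_{i=1}^d\Big[q\log|\beta_i|+\log\big(1-q\operatorname{Re}(1-1/\beta_i)\big)\Big].$$
Again the first-order terms cancel, and (12) follows.

**Conclusion.** Let $\eta=1/(C_0q\sqrt N)$, with $C_0$ large. Then $\eta<r$. By Hölder's inequality and (12),
$$|h(z)|\le(\mathbb EX)^{1-1/q}\|\Gamma_z\|_q\le3h(0)^{1-1/q}\qquad(|z|\le\eta).$$
Hadamard's three-circles theorem gives $|h(r)|\le(3h(0)^{1-1/q})^{\log(1/r)/\log(1/\eta)}$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 1

The argument has four steps: (i) the low moments are small; (ii) the resulting energy bound survives localisation; (iii) repeated localisation controls each scale; (iv) the polygon pair attains the bound.

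**Step (i).** Assume $S_2(\mu,\nu)\le\varepsilon$. For measures on the unit sphere,
$$\mathcal E_{\mu-\nu}(sI)=e^{-s}\sum_k\frac{s^k}{k!}M_k(\mu-\nu).$$
Taking $s=k$ in (2) gives $M_k(\mu-\nu)\le ke^k\varepsilon^2$. The measure $\sigma=A_\sharp(\mu-\nu)/2$ also lies on the unit sphere, and the tensor formula gives $M_k(\sigma)\le\|A\|^{2k}ke^k\varepsilon^2$.

Let $m=\lfloor c\Lambda\rfloor$, with $c\le1$ sufficiently small. The coefficients of the Chebyshev polynomial $T_i$ have absolute sum at most $3^i$. Hence
$$\Big|\iint T_i(\langle x,y\rangle)\,d\sigma\,d\sigma\Big|\le\varepsilon\qquad(i\le m).$$
Let $X$ be the difference of two independent Poisson variables with mean $s/2$. Its characteristic function shows that $e^{-s(1-t)}=\mathbb E\,T_{|X|}(t)$ on $[-1,1]$. Since $|T_i|\le1$ there, Bernstein's inequality for $X$ yields
$$\mathcal E_\sigma(sI)\le\varepsilon+2\exp\Big(-\frac{m^2}{2(s+m)}\Big).\tag{13}$$
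In Steps (ii) and (iii), we apply Appendix A to this $\sigma$, with the identity in place of $A$.

**Step (ii).** Fix $j\ge1$. Say that a measure $\tau$ has property $P(L,b)$ if $\|\tau\|\le1$ and
$$\mathcal E_\tau\big(I/(u\delta^2)\big)\le3e^{-bu}\qquad(0<u\le L^4).$$
Suppose that $L$ is large, $1\le b\le L^2$, and $\tau$ has $P(L,b)$. We claim that the measure $\tau'$ given by Lemma 3 has $P(9\log L,(1-C/L)b)$.

Let $f(u)=\mathcal E_{\tau'}(I/(u\delta^2))$. This function is holomorphic and bounded by one on $\operatorname{Re}u>0$. In (8), we have $\mathbb P(|Y|^2>L^7)\le e^{-L^6}\le e^{-bu}$ for $0<u\le L^4$. Outside that event, adding $|Y|^2/R^2$ to $1/(u\delta^2)$ replaces $u$ by a number in $[(1-1/L)u,u]$. With $b'=(1-1/L)b$, we obtain
$$f(u)\le4L^{15L}e^{-b'u}\le e^{L^2-b'u}\qquad(0<u\le L^4).$$

It remains to remove the factor $e^{L^2}$. The function $V=\log|f|+b'\operatorname{Re}u$ is subharmonic. On the right half-disc of radius $L^4$ it is at most $bL^4$. It is at most $L^2$ on the real segment, and its upper limit on the imaginary axis is at most $0$.

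Seen from $u$, the arc of a half-disc of radius $\rho$ has harmonic measure at most $C|u|/\rho$. The arc of a quarter-disc has harmonic measure at most $C(|u|/\rho)^2$. The maximum principle in the two quarter-discs of radius $L^4$ therefore gives
$$V\le L^2+CbL^4\cdot L^{-2}\le CbL^2\qquad\text{on }|u|=L^3 .$$
In the half-disc of radius $L^3$, it then gives $V(u)\le Cb|u|/L$. Thus $f(u)\le e^{-(1-C/L)bu}$ for $0<u\le L^3$. Since $(9\log L)^4\le L^3$, the claim follows.

**Step (iii).** Put $b=m^2\delta^2/4$ and $L_0=3\log\Lambda$.

Suppose first that $b>L_0^2$, which includes $j=0$. Then (13) gives $\Phi_j(\sigma)^2\le3e^{-L_0^2}$. Also $2^j\le\Lambda$, so (6) with $T=\Lambda$ gives $N_j(\sigma)\le\Lambda^{-10}$.

Suppose next that $b_0\le b\le L_0^2$, where $b_0$ is a large constant. For $u\le L_0^4$, we have $1/(u\delta^2)\ge m^2/(4L_0^6)\ge m$ and $\varepsilon\le e^{-bu}$. So (13) shows that $\sigma$ has $P(L_0,b)$. Since $\delta e^{L_0}\ge\Lambda^2$, inequality (5) gives $N_j(\sigma)\le N_j(\sigma,L_0)+Ce^{-\Lambda}$.

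Apply Step (ii) repeatedly, with $L_{i+1}=9\log L_i$, for as long as $L_i\ge\sqrt b$. Each application at least halves $L_i$. Hence, over all applications,
$$\sum_i1/L_i\le2/\sqrt b,\qquad\sum_ie^{-L_i}\le2e^{-\sqrt b}.$$
For $b_0$ large, the second parameter of $P$ stays in $[b/2,b]$, so each application is valid. We end with a measure $\tau$ having $P(L,b/2)$, where $4\le L<\sqrt b$. The band $I_j$ corresponds to $1\le u\le256\le L^4$, so $\Phi_j(\tau)^2\le3e^{-b/2}$. By (7) and (4),
$$N_j(\sigma)\le\sqrt3\,e^{\sqrt b/2-b/4}+Ce^{-\sqrt b}\le Ce^{-m\delta/2}.$$
The last bound is trivial when $b<b_0$. Lemma 2, with $q=2$, now gives
$$S_2^A(\mu,\nu)^2\le C\Lambda^{-5}+C\sum_j4^{-j}e^{-m2^{-j-1}}\le C\Lambda^{-2}.$$

**Step (iv).** For the polygon pair, $\mu$ and $\nu$ agree on polynomials of degree less than $m$. So $M_k(\mu-\nu)=0$ for $k<m$. Let $\xi$ be a coordinate of a uniform point on $\mathbb S^{m-1}$. For $k\ge m$,
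$$M_k(\mu-\nu)\le4\,\mathbb E(1-w_2+w_2|\xi|)^m\le4(1-w_2/2)^m+4\,\mathbb P(|\xi|>\tfrac12)\le Ce^{-cm}.$$
The projections lie in $[-|g|,|g|]$, so $W_2^2\le2|g|W_1\le(2|g|)^{3/2}\|H_g\|_2$. By (3) and Cauchy–Schwarz, $S_2\le Ce^{-cm}$. This is at most $\varepsilon$ for some $m=O(\Lambda)$.

Since $v_2=0$, the map $A$ erases layer 2. The projection of $A_\sharp\mu$ has at most $m$ atoms. The projection of $A_\sharp\nu$ is an arcsine law of half-width $\rho=\sqrt{v_1}\,|g'|$, where $g'$ is a planar standard Gaussian. Its density is at least $1/(\pi\rho)$ on its support, so its mean distance to any $m$ points is at least $c\rho/m$. Therefore $S_1^A\ge c/m$. ∎

## Appendix C: Proof of Theorem 2

The argument has four steps: (i) localisation and propagation give the upper bounds; (ii) the cap pair is separated after re-weighting; (iii) it is very close before re-weighting; (iv) its parameters are optimised.

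**Step (i).** Assume $S_2(\mu,\nu)\le\varepsilon$. Put $\sigma=(\mu-\nu)/2$ and $L=4\sqrt{\ell\Lambda}$. We bound the terms of Lemma 2, with $q=2$ there.

Lemma 4 with $q=2$ and $N=K$, together with (2) and (6), gives $N_0(\sigma)\le\varepsilon^c$. The scales with $\delta<e^{-L/2}$ contribute at most $Ce^{-pL/2}$ in total.

There remain $O(\sqrt\Lambda)$ scales, with $\delta\ge e^{-L/2}$. For each of them, (5), (7) and (4) give
$$N_j(\sigma)\le L^{9/2}\,\Phi_j(\sigma')+2e^{-L}.$$
For $s\le K\delta^{-2}$, inequalities (8) and (2) give
$$\mathcal E_{\sigma'}(sI)\le L^{15L}(K+1)\delta^{-2}\varepsilon^2\le\exp(-2\Lambda+C\sqrt\Lambda\log\Lambda).$$
The measure $\sigma'$ is still supported on $\{|x|=|Ax|=1\}$. Lemma 4, with $q=\Lambda$ and $N=K\delta^{-2}$, yields
$$\Phi_j(\sigma')\le2e^{-\ell\Lambda'/y},\qquad y=\log\frac{C_0\Lambda\sqrt K}\delta,\qquad\Lambda'=\Lambda-C\sqrt\Lambda\log\Lambda .$$
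Since $py+\ell\Lambda'/y\ge2\sqrt{p\ell\Lambda'}$ and $\sqrt{\Lambda'}\ge\sqrt\Lambda-C\log\Lambda$,
$$\delta^p\,\Phi_j(\sigma')\le\Lambda^Ce^{-py-\ell\Lambda'/y}\le\Lambda^Ce^{-2\sqrt{p\ell\Lambda}}.$$
Summing gives $(S_p^A)^p\le\Lambda^Ce^{-2\sqrt{p\ell\Lambda}}$, which contains both upper bounds.

In the next two steps, $\delta=n^{-1/2}$. We show that, for large $n$ and $1\le m\le cn$, the cap pair satisfies
$$S_1^A\ge c\,n^{-1/2}m^{-3/2}r^m,\qquad S_2^2\le(Cm/n)^m+e^{-cn^{1/4}}.\tag{14}$$
Write $\mu-\nu=\int\Pi_t\,d\varsigma(t)$, where $\varsigma$ places mass $(-1)^i/(2m)$ at $t^{(i)}$. Then $\|\varsigma\|\le1$. In the variable $t=\cos^2(\vartheta/2)$, the alternating average of $e^{\mathrm ik\vartheta}$ over $\vartheta=\pi i/m$ is $1$ if $k\equiv m\pmod{2m}$, and $0$ otherwise. In particular, $\varsigma$ annihilates polynomials of degree less than $m$.

**Step (ii).** Consider the test function
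$$f(x)=\Big(\frac1m+\frac{|A(x-o)|^2}{\delta^2}\Big)^{-1}=\int_0^\infty e^{-s/m}\,\mathbb E\cos\Big(\frac{\sqrt{2s}}\delta\langle g,A(x-o)\rangle\Big)ds .$$
Kantorovich duality on each projection gives $|\int f\,d(\mu-\nu)|\le Cm^{3/2}\delta^{-1}S_1^A$.

Put $a_i=\sqrt{\lambda_i+1/m}$ and $\rho=\frac{a_1-a_2}{a_1+a_2}>0$. By (1), on the support of $\Pi_t$ the function $f$ is the Poisson kernel
$$\frac1{a_1^2\cos^2(\vartheta/2)+a_2^2\sin^2(\vartheta/2)}=\frac1{a_1a_2}\sum_{k\in\mathbb Z}(-\rho)^{|k|}e^{\mathrm ik\vartheta}.$$
Therefore
$$\Big|\int f\,d(\mu-\nu)\Big|=\frac{2\rho^m}{a_1a_2(1-\rho^{2m})}\ge c\,r^m,$$
because $\rho=r+O(1/m)$. This proves the first part of (14).

**Step (iii).** By (1), $\mu-\nu$ lies on the sphere of radius $\delta$ around $o$. We first bound its moments.

The law $P_\tau$ is that of $(1-\tau/2)e+\sqrt{\tau-\tau^2/4}\,\Theta$, with $\Theta$ uniform on the unit sphere of $e^\perp$. Put $t_1=t$, $t_2=1-t$ and $p_j(t)=t_j-\delta^2t_j^2/(4w_j)$. For independent $x\sim\Pi_t$ and $y\sim\Pi_{t'}$,
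$$Z=\sum_{j=1}^2\Big(\frac{\delta^2t_jt_j'}{4w_j}+\sqrt{p_j(t)p_j(t')}\;\xi_j\Big).$$
The $\xi_j$ are inner products of independent copies of $\Theta$. They are independent and symmetric, with $\|\xi_j\|_{2m}\le C\delta\sqrt m$. Odd powers of each $\xi_j$ have mean zero, so $\mathbb EZ^k$ is a polynomial in $(t,t')$. For complex $t,t'$, the same formula represents this polynomial, with any choice of square roots.

Let $R=c/(\delta\sqrt m)$, with $c$ small, and restrict $m/n$ so that $R\ge2$. For $|t|,|t'|\le R$,
$$\|Z\|_{2m}\le C\delta^2R^2+CR\delta\sqrt m\le1 .$$
If $k\le2m$, Cauchy's estimate bounds the coefficient of $t^it'^{i'}$ in $\mathbb EZ^k$ by $R^{-i-i'}$. Only terms with $i,i'\ge m$ survive integration against $\varsigma\otimes\varsigma$, so $M_k\le4R^{-2m}$. If $k>2m$, we use $|Z|\le1$ for $t,t'\in[0,1]$ to get $M_k\le\max_{t,t'}\mathbb EZ^{2m}\le(C\delta\sqrt m)^{2m}$. By (3),
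$$\mathbb E\|H_g\|_2^2\le(Cm/n)^m.\tag{15}$$

We now use the common component $\Pi_*$ to pass to $W_2$. Translate each projection so that $o$ maps to $0$. Split the first block of $g$ as $g_0e+g'$, with $g'\perp e$. Under $\Pi_*$, the projection is
$$\sqrt{w_1}\big(-\delta g_0/2+\sqrt{\delta-\delta^2/4}\;|g'|\,\xi\big),$$
where $\xi$ is a coordinate of $\Theta$. The density of $\xi$ is at least $c\sqrt n$ on $[-\delta,\delta]$.

Except on an event of probability at most $e^{-cn^{1/4}}$, we have $|g_0|\le\delta^{-1/4}$, $|g'|\ge\sqrt n/2$ and $|g|\le2\sqrt d$. When these hold, the projection of $\mu$ has density at least $c\delta^{-1/2}\ge1$ on $I=[-\delta^{3/4},\delta^{3/4}]$. Lemma 1, with $D=2|g|$, then gives $\int_Iu^2dt\le W^2$, and hence
$$W^2\le4W\|H_g\|_2+4D\int_{I^c}|H_g|,\qquad\text{so}\qquad W^2\le16\|H_g\|_2^2+8D\int_{I^c}|H_g| .$$
Each point in the support of $\mu-\nu$ projects to an $\mathcal N(0,\delta^2)$ variable, so $\mathbb E\int_{I^c}|H_g|\le e^{-cn^{1/4}}$. On the exceptional event, use $W^2\le4|g|^2$ and Cauchy–Schwarz. Together with (15), this proves the second part of (14).

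**Step (iv).** Take $m=\lceil\sqrt{\Lambda/\ell}\,\rceil$ and $n=\lceil m^2e^{2\Lambda/m}\rceil$. For small $\varepsilon$, (14) gives
$$S_2^2\le(C/m)^m\varepsilon^2+e^{-cn^{1/4}}\le\varepsilon^2,\qquad S_1^A\ge c\,m^{-5/2}e^{-\Lambda/m-\ell m}\ge c\,\Lambda^{-5/4}e^{-2\sqrt{\ell\Lambda}} .\qquad∎$$

## Appendix D: Proof of Theorem 3

**Part (a).** Let $g_1,g_2$ be the first two blocks of $g$, and let $\xi$ be a coordinate of a uniform point on $\mathbb S^{n-1}$. The split pair projects to $|g_1|\xi$ and $|g_2|\xi$. Since $\operatorname{Var}|g_1|\le1$,
$$S_2^2=\mathbb E(|g_1|-|g_2|)^2/n\le2/n .$$
Testing each re-weighted projection against $t\mapsto|t|$ gives $S_1^A\ge\sqrt{2/\pi}\,(\sqrt{\lambda_1}-\sqrt{\lambda_2})$.

**Part (b).** Put $\varepsilon=S_2(\mu,\nu)$ and $\sigma=(\mu-\nu)/2$. Since $S_p^A\le2K$, and $\varepsilon=0$ implies $\mu=\nu$, we may assume $0<\varepsilon<1$. Fix $q>2$. Lemma 4 with $N=d$, together with (2), gives $\Phi_j(\sigma)\le C(2^j\varepsilon)^\theta$. For large $d$ we have $\theta\le1/4$.

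Taking $T=1+\theta\Lambda$ in (6) gives $N_j(\sigma)\le C2^{3j/4}\,T\varepsilon^\theta$. Lemma 2 then yields $(S_p^A)^p\le C_q\,\varepsilon^{(1-2/q)\theta}$. As $d\to\infty$,
$$(1-2/q)\,\theta\log d\to2(1-1/q)(1-2/q)\,\ell .$$
Choose $q$ so that this limit exceeds $\gamma\ell$.

**Part (c).** Take $m=\lceil\log^2n\rceil$ in (14). Then
$$S_1^A\ge e^{-(1+o(1))\ell m},\qquad d^C S_2^{\,\gamma\ell/\log d}\le e^{-(\gamma/2-o(1))\ell m}.$$
For $\gamma>2$ and large $n$, the first quantity exceeds the second. ∎
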